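# Outliers Break the √n Bound for the Locally Private Minimum Enclosing Ball Problem at Every Ratio Below 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahpud and Sheffet gave a locally differentially private $(1+\gamma)$-approximation of the Minimum Enclosing Ball (MEB) that leaves $\tilde O(\sqrt{nd}/\gamma\epsilon)$ points uncovered. Unlike the earlier $n^{0.67}$-bound of Nissim and Stemmer, their guarantee does not allow outliers. We prove that it cannot be extended to outliers, with any amount of interaction.

Fix the privacy parameter, let the dimension be a large enough multiple of $\log n$, and suppose that a ball of known radius $r$ covers 99% of the input. For every small constant $\gamma$, a local protocol that returns a ball of radius $(1+\gamma)r$ must, on some input, miss $n^{1-O(\gamma^{1/4}\log(1/\gamma))}$ points beyond the permitted 1%. For every constant ratio $c<2$ it must miss $n^{1/2+\Omega_c(1)}$ extra points.

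We also give computationally inefficient protocols for known $r$, polylogarithmic dimension and a domain of radius $\mathrm{poly}(n)\cdot r$. They miss $n^{1/2+o(1)}$ extra points at ratio $2$, and $n^{1-\Omega(\gamma)}$ at ratio $1+\gamma$. So the threshold $2$ is exact, and near ratio $1$ the optimal exponent is $1-\gamma^{\Theta(1)}$.

## 1 Introduction and Related Work

In the MEB problem we are given $n$ points $P\subset\mathbb R^d$ and seek the smallest ball that contains them. Since one stray point can determine this ball, one often lets the ball omit $z$ points. This is the MEB problem with $z$ outliers, also called the 1-cluster problem with cluster size $t=n-z$.

Under differential privacy (DP) one settles for a ball whose radius is at most $c$ times the optimum and which omits at most $z+\Delta$ points. We call $c$ the *ratio* and $\Delta$ the *loss*. In the curator model, outliers cost little. Following [NSV16, NS18], Ghazi, Kumar and Manurangsi [GKM20] obtained ratio $1+\gamma$ with loss $\tilde O_\gamma(\sqrt d/\epsilon)$ for every $z$, and a $\sqrt d$-dependence is necessary [PTU24].

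In the local model, Nissim and Stemmer [NS18] handle outliers with a large constant ratio and loss about $n^{0.67}$. Mahpud and Sheffet [MS22] improve the ratio to $1+\gamma$ and the dependence on $n$ to $\sqrt n$, but only for $z=0$. They point out that the 1-cluster problem lies outside their analysis. The lower bounds we know of for interactive local clustering grow like $\sqrt n$ and come from the cost of counting [BNO08, Ste20]. This leaves room for a protocol with the ratio and loss of [MS22] and the generality of [NS18].

**Our Contribution and Organization.** We show that no such protocol exists. The table gives the optimal loss for $z=n/100$, a constant privacy parameter, $d=\lceil\ln^2n\rceil$, a known target radius $r$, and a domain of radius $\mathrm{poly}(n)\cdot r$.

| Constant ratio | Lower bound (any interaction) | Upper bound (at most 4 rounds) |
|---|---|---|
| $1+\gamma$, $\gamma$ small | $n^{1-O(\gamma^{1/4}\log(1/\gamma))}$ | $n^{1-\Omega(\gamma)}$ |
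| $2-\eta$, $0<\eta<1$ | $n^{1/2+\Omega(\eta/\log(2/\eta))}$ | $n^{1/2+O(\eta)}$ |
| $2$ | none claimed | $n^{1/2+o(1)}$ |
| above $2$ | none claimed | $\tilde O(\sqrt n)$ |

The lower bounds apply to far fewer outliers as well. Our main result, Theorem 4.1, says that once $z/\sqrt n$ exceeds a constant depending on $\gamma$ (and $z\le n/4$), ratio $1+\gamma$ forces a loss of
$$z\cdot(\sqrt n/z)^{O(\gamma^{1/4}\log(1/\gamma))}.$$
Thus for small $\gamma$ the loss is nearly as large as the number of outliers.

The lower bounds share one idea. Without outliers, every uncovered point indicates the direction of the optimal center, and this drives the algorithm of [MS22]. Outliers can cancel that signal. We arrange them so that the points away from the bulk of the data are a random shift of a small-bias distribution on a cube. A local protocol learns about the shift only through the Fourier coefficients of this distribution. We make those coefficients polynomially smaller than the mass that a well-placed ball gains.

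After preliminaries in Section 2, Section 3 turns this idea into a reduction. Sections 4 and 5 construct the distributions. The construction of Section 5 also shows that if $t$ may be small, then every constant ratio $c$ incurs loss $n^{1/2+\Omega(1/c^2)}$. Section 6 gives the protocols, which show in particular that the order $1/c^2$ is right. They take time exponential in $d$, and serve to delimit the lower bounds. Section 7 lists the remaining gaps.

**Comparison with Earlier Techniques.** Several ingredients come from earlier work.

- The product form of a transcript is the standard tool against fully interactive protocols [DR19, JMNR19]. Operator-norm bounds on local information appear in [ENU20].
- Dagan and Feldman [DF20] hide a shift of the cube from *non-interactive* protocols.
- Outliers that cancel low-degree moments underlie the statistical-query lower bounds of [DKS18].
- Small-bias distributions that fail to fool thresholds, obtained from noise or from the Hamming weight modulo a constant, are treated in [DILV24] and the work cited there.
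- The link between dense balls and halfspaces goes back to [BES02].

Our main new construction, in Section 4, uses a linear code to combine many constant-size blocks. It keeps the margin fixed while the bias becomes a high power of the hidden mass.

Among the upper bounds, ratio 2 arises from centering the ball near an inlier, as it does for sublinear algorithms [Din20]. An overhead of $n^{O(1/c^2)}$ also appears in private near-neighbor counting [AIMN23].

## 2 Preliminaries

**Notation.** $B(\theta,r)$ is the closed Euclidean ball. $C$ denotes a sufficiently large absolute constant, which may differ between statements. We write $\mu f$ for $\mathbb E_{x\sim\mu}f(x)$. Constants are not optimized.

**The Problem.** Each of $n$ users holds a point of $P\subset B(0,R)\subset\mathbb R^d$. The parameters $r$ and $z$ are public, and $R\ge 2cr$. The input is *feasible* if $|P\setminus B(\theta_{opt},r)|\le z$ for some $\theta_{opt}$.

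A protocol is a *$(c,\Delta)$-approximation* if on every feasible input, with probability at least $2/3$, it returns $\theta$ with
$$|P\setminus B(\theta,cr)|\le z+\Delta.$$
This is the promise problem of [NS18]. A protocol that approximates the optimal radius without being told $r$ also solves it, so our lower bounds apply to such protocols too.

**Fourier Analysis.** We view $G=\{\pm1\}^M$ as a group under coordinatewise product, with characters $\chi_S(y)=\prod_{j\in S}y_j$. A uniform element of $G$ is denoted $U$, and $\hat F(S)=\mathbb E[F(U)\chi_S(U)]$. A random element $Y$ is *$\tau$-biased* if $|\mathbb E\chi_S(Y)|\le\tau$ for all $S\ne\emptyset$.

**Differential Privacy.** In a local protocol, a server and the users exchange messages in any order and for any finite number of rounds. A user's messages depend on her point, her own coins and the earlier messages. The *transcript* consists of all messages, the server's coins and the output. We treat transcripts as discrete; for real-valued messages, read densities in place of probabilities.

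A protocol is *$\rho$-zCDP* [BS16] if, for any two inputs that differ in one user's point and any $\lambda>1$, the order-$\lambda$ Rényi divergence between the transcripts is at most $\lambda\rho$. Budgets add under composition. Likewise, $(\epsilon,\delta)$-DP is required of the whole transcript. Throughout,
$$0<\rho\le\tfrac12,\qquad s=\sqrt{n/\rho}.$$
In the lower bounds, *private* means either $\rho$-zCDP, or $(\epsilon,\delta)$-DP with $\epsilon=\sqrt{2\rho}$ and $\delta\le1/(100n)$.

**Standard Facts.** We use two published results.

**Fact 2.1** ([Ver18, Theorem 8.3.23]). For $n$ i.i.d. samples and a class of sets of VC-dimension $v$, the expected maximum gap between empirical and true probabilities is $O(\sqrt{v/n})$. For balls in $\mathbb R^d$, $v=d+1$.

**Fact 2.2** ([GSLW19, Lemma 25]). For $\xi,\zeta\in(0,\frac12)$ there is a real polynomial of degree $O(\ln(1/\zeta)/\xi)$ that has absolute value at most $1$ on $[-2,2]$ and is within $\zeta$ of the sign function on $[-2,2]\setminus(-\xi,\xi)$.

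## 3 From Small-Bias Distributions to Local-DP Lower Bounds

In this section we isolate what a hard instance must satisfy.

Let $\alpha\le\frac13$. A *$(c,\alpha,\tau)$-scheme* of dimension $d_0$ consists of a map $\Phi$ from a cube $G$ to the unit sphere of $\mathbb R^{d_0}$, a radius $r\ge\frac1{2c}$, a number $m\le\frac12$, and a random element $Y\in G$, such that:

- **(H1)** $Y$ is $\tau$-biased, and $\Pr[Y=y]\ge\frac1{2|G|}$ for every $y$.
- **(H2)** Every ball of radius $cr$ contains $\Phi(U)$ with probability at most $m$.
- **(H3)** For every $g\in G$, some ball $B_g$ of radius $r$ contains $\Phi(gY)$ with probability at least $m+\alpha$.

The scheme is *anchored* if every $B_g$ contains the origin.

**Lemma 3.1.** There is an absolute constant $K\ge4$ with the following property. Given a $(c,\alpha,\tau)$-scheme of dimension $d_0\le d$, every private $(c,\Delta)$-approximation satisfies:

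(a) If the scheme is anchored, $z\le n/4$, $z\tau\le s/K$ and $z\alpha\ge Ks\sqrt{d_0}$, then $\Delta>z\alpha/4$.

(b) If $n\tau\le s/K$, $n\alpha\ge Ks\sqrt{d_0}$ and $z=n-\lceil n(m+\frac34\alpha)\rceil$, then $\Delta>n\alpha/4$.

We first describe the inputs. Rescale so that the protocol's radius is the scheme's, and embed $\mathbb R^{d_0}$ in $\mathbb R^d$. A ball meets this subspace, if at all, in a ball of no larger radius. So (H2) still holds, and Fact 2.1 applies with $v=d_0+1$.

In case (a), define $w$ by $z=nw(1-m-\frac34\alpha)$, so that $z/n\le w\le4z/n\le1$. In case (b), let $w=1$. Let $\nu$ be the law of a point that equals $\Phi(U)$ with probability $w$ and equals the origin otherwise. Define $\mu_g$ in the same way, with $\Phi(gY)$ in place of $\Phi(U)$.

For any function $f$, writing $F=f\circ\Phi$, we have
$$\mu_gf-\nu f=w\sum_{S\neq\emptyset}\hat F(S)\,\mathbb E[\chi_S(Y)]\,\chi_S(g).$$
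For uniform $g$, Parseval's identity therefore gives
$$\mathbb E_g[\mu_gf-\nu f]=0,\qquad \mathbb E_g(\mu_gf-\nu f)^2\le w^2\tau^2\,\mathrm{Var}\,f(\Phi(U)).\tag{1}$$

Let $\mathcal T_0$ and $\mathcal T_g$ be the laws of the transcript on i.i.d. inputs from $\nu$ and from $\mu_g$, respectively. The lemma rests on the next claim, in which $\delta=0$ for a zCDP protocol.

**Claim 3.2.** $\ \mathbb E_g\,\mathrm{KL}(\mathcal T_0\|\mathcal T_g)\le24n\rho w^2\tau^2+8n\delta.$

*Proof of Lemma 3.1.* In both cases $nw\tau\le4s/K$ and $nw\alpha\ge K\sqrt{nd_0}$, and also $\tau/\alpha\le K^{-2}$. It suffices to rule out $\Delta\le nw\alpha/4$, so assume this bound holds.

Let $B$ be the returned ball of radius $cr$. Consider the following event, which depends only on $g$ and the transcript:
$$\mathcal E=\{\mu_g(B)-\nu(B)\ge w\alpha/4\}.$$

Suppose the input is drawn from $\mu_g$. By Fact 2.1 and Markov's inequality, for large $K$, with probability $0.99$ the empirical mass of every ball is within $w\alpha/4$ of its true mass. In that case (H3) shows that $B_g$ omits at most $nw(1-m-\frac34\alpha)$ points, so the input is feasible.

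The protocol then succeeds with probability $2/3$, and $B$ omits at most $nw(1-m-\frac12\alpha)$ points. This gives $1-\mu_g(B)\le w(1-m-\frac14\alpha)$. By (H2), $1-\nu(B)\ge w(1-m)$. Hence $\mathcal E$ has probability at least $0.66$.

Suppose instead that the input is drawn from $\nu$. Then $B$ is independent of $g$. By (1) and Chebyshev's inequality, $\mathcal E$ has probability at most $16\tau^2/\alpha^2\le0.01$ for large $K$.

The two joint laws of $g$ and the transcript are thus at total variation distance at least $0.65$. By Claim 3.2, their divergence is at most $384/K^2+0.08$, which is below $0.1$ for large $K$. This contradicts Pinsker's inequality. ∎

*Proof of Claim 3.2.* The users have independent coins, so the probability of a transcript $\pi$ on input $(x_1,\dots,x_n)$ factors as $\kappa_0(\pi)\prod_i\kappa_i(\pi,x_i)$. For $\pi$ in the support of $\mathcal T_0$, set
$$f_{i,\pi}(x)=\frac{\kappa_i(\pi,x)}{\nu\,\kappa_i(\pi,\cdot)},\qquad a_i=\mu_gf_{i,\pi}-\nu f_{i,\pi}=\mu_gf_{i,\pi}-1.$$
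Then $\mathcal T_g(\pi)/\mathcal T_0(\pi)=\prod_i(1+a_i)$.

By (H1) we have $\mu_g\ge\nu/2$, so $a_i\ge-\frac12$. In this range $a-\ln(1+a)\le\min\{a^2,|a|\}$. Since $\mathbb E_ga_i=0$ by (1),
$$\mathbb E_g\,\mathrm{KL}(\mathcal T_0\|\mathcal T_g)\le\sum_i\mathbb E_{\pi\sim\mathcal T_0}\mathbb E_g\min\{a_i^2,|a_i|\}.\tag{2}$$

Fix $i$ and a point $x$ in the support of $\nu$. Let $\mathcal T_{i,x}$ be the law of the transcript when user $i$ holds $x$ and the other points are drawn from $\nu$. Then $f_{i,\pi}(x)=\mathcal T_{i,x}(\pi)/\mathcal T_0(\pi)$. The laws $\mathcal T_{i,x}$ and $\mathcal T_0$ are mixtures, with equal weights, of transcript laws on neighboring inputs. We use this to write $f_{i,\pi}=f'_\pi+f''_\pi$ so that, for every such $x$,
$$\mathbb E_\pi(f'_\pi(x)-1)^2\le6\rho,\qquad\mathbb E_\pi|f''_\pi(x)|\le2\delta.$$

- For zCDP, take $f''=0$. The order-2 Rényi bound and the joint convexity of $\chi^2$ give $\chi^2(\mathcal T_{i,x}\|\mathcal T_0)\le e^{2\rho}-1\le6\rho$.
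- For $(\epsilon,\delta)$-DP, let $f'$ be $f$ clipped to $[e^{-\epsilon},e^\epsilon]$. Then $(f'-1)^2\le3\epsilon^2=6\rho$. The DP inequality for the events $\{f>e^\epsilon\}$ and $\{f<e^{-\epsilon}\}$ bounds the expectation of each clipped part by $\delta$.

Split $a_i=a'+a''$ accordingly, with $a'=\mu_gf'_\pi-\nu f'_\pi$. By (1), $\mathbb E(a')^2\le6\rho w^2\tau^2$, and by the triangle inequality $\mathbb E|a''|\le4\delta$. Comparing $|a'|$ with $|a''|$ shows that
$$\min\{a_i^2,|a_i|\}\le4(a')^2+2|a''|.$$
Substituting into (2) proves the claim. ∎

Our schemes come in families indexed by an integer $k$, with $\alpha=\alpha_0e^{-Ak}$ and $\tau=e^{-A'k}$ for some $A'>A>0$. Let $X=z/s$ in case (a) and $X=n/s$ in case (b). We always choose
$$k=\left\lceil\frac{\ln(KX)}{A'}\right\rceil,\quad\text{which gives}\quad X\tau\le\frac1K\quad\text{and}\quad X\alpha\ge\frac{\alpha_0e^{-A}}{K}\,X^{1-A/A'}.\tag{3}$$

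## 4 A Lower Bound for $(1+\gamma)$-Approximations

We now prove our main result.

**Theorem 4.1.** There are absolute constants $C,\gamma_0>0$ for which the following holds. Let $0<\gamma\le\gamma_0$, let $e^{C\gamma^{-1/4}}s\le z\le n/4$, and let $d\ge C\gamma^{-1/4}\ln n$. Then every private $(1+\gamma,\Delta)$-approximation has
$$\Delta\ge z\cdot(s/z)^{C\gamma^{1/4}\ln(1/\gamma)}.$$

The theorem follows from a family of schemes in which $\tau$ is a high power of $\alpha$.

**Lemma 4.2.** Let $D\ge4$ be even, let $k\ge6$, and let $0<\gamma\le1/(20000D^4)$. There is an anchored $(1+\gamma,\alpha,\tau)$-scheme of dimension $5kD^2$ with
$$\alpha=D^{-5k},\qquad\tau=2^{-(D-3)k/2}.$$

*Proof of Theorem 4.1.* Let $D$ be the largest even integer with $20000D^4\gamma\le1$. Choose $\gamma_0$ so that $D\ge256$. In the notation of (3), $\alpha_0=1$, $A=5\ln D$, and
$$\lambda:=\frac A{A'}=\frac{10\log_2D}{D-3}\le\frac13.$$

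Here $X=z/s\ge e^{CD}$. For large $C$, the choice (3) therefore has $k\ge6$ and $d_0=O(D\ln X)\le d$. It also gives $X\alpha\ge X^{2/3}/(KD^5)$, which exceeds $K\sqrt{d_0}$ because $D\le\ln X$ and $X$ is large. Lemma 3.1(a) yields
$$\Delta>\frac{zX^{-\lambda}}{4KD^5}\ge zX^{-2\lambda},$$
where the last step uses $X^\lambda\ge D^{10C}$. Finally, $2\lambda=O(\gamma^{1/4}\ln(1/\gamma))$. ∎

It remains to build the scheme. Let $N=5k$, and write $y\in\{\pm1\}^{DN}$ as $N$ blocks $y_1,\dots,y_N\in\{\pm1\}^D$. Define
$$h(y)=\frac1N\sum_{i=1}^N\langle y_i,\mathbf 1\rangle^2,\qquad q=\binom D{D/2}2^{-D}\ge\frac1D.$$
We have $h(y)=0$ exactly when every block is balanced, which for uniform $y$ has probability $q^N$.

We need two claims. The first says that being nearly balanced is not much more likely than being balanced. The second says that a small-bias distribution can boost the probability of being balanced by a larger factor.

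**Claim 4.3.** For uniform $y$, $\ \Pr[h(y)<\frac1{50}]\le2^{k/2}q^N$.

*Proof.* Each block sum is an even integer, and no value has probability above $q$. Hence
$$\mathbb E\,e^{-\langle y_i,\mathbf 1\rangle^2}\le q\Big(1+2\sum_{j\ge1}e^{-4j^2}\Big)\le qe^{0.04}.$$
Markov's inequality for $e^{-Nh(y)}$ bounds the probability by $e^{0.02N}(qe^{0.04})^N=e^{0.3k}q^N\le2^{k/2}q^N$. ∎

**Claim 4.4.** There is a function $\psi:\{\pm1\}^{DN}\to\{0,2^k\}$ such that $\psi(y)=2^k$ whenever $h(y)=0$, and every Fourier coefficient of $\psi-1$, including the constant one, has absolute value at most $\tau=2^{-(D-3)k/2}$.

*Proof.* For $v\in\{\pm1\}^D$ with $|v|$ negative entries, let
$$\phi(v)=\mathrm{Re}\big[(1-\mathrm i)\,\mathrm i^{\,|v|-D/2}\big],\qquad\mathrm i=\sqrt{-1}.$$
This function takes values in $\{\pm1\}$ and equals $1$ on balanced $v$. For any $S$, the expectation of $\mathrm i^{|v|}\chi_S(v)$ is a product of $D$ factors $(1\pm\mathrm i)/2$. Therefore $|\hat\phi(S)|\le2^{-(D-1)/2}$ for all $S$, including $S=\emptyset$.

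Next, there is a linear code $\mathcal L\subset\mathbb F_2^N$ of dimension $k$ whose nonzero words have weight above $k$. Indeed, a random linear map $\mathbb F_2^k\to\mathbb F_2^N$ sends a given nonzero message to a word of weight at most $k$ with probability at most $2^{(H_2(1/5)-1)5k}<2^{-k}$, where $H_2$ is the binary entropy. A union bound gives the code.

Identify codewords with subsets of $[N]$, and set
$$\psi(y)=\sum_{I\in\mathcal L}\ \prod_{i\in I}\phi(y_i).$$
For fixed $y$ the summand is a character of $\mathcal L$, so the sum is $0$ or $2^k$. If $h(y)=0$, every summand is $1$.

The empty codeword contributes the constant $1$. Since the blocks are independent, each other codeword contributes a function whose Fourier coefficients are at most $2^{-(D-1)k/2}$ in absolute value. There are fewer than $2^k$ such codewords. ∎

*Proof of Lemma 4.2.* Let $G=\{\pm1\}^{DN}\times\{\pm1\}$, with elements $(y,\sigma)$. Define unit vectors in $\mathbb R^{ND^2}$ by
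$$\Psi(y)=\frac{(y_1y_1^\top,\dots,y_Ny_N^\top)}{D\sqrt N},\qquad\Phi(y,\sigma)=\sigma\Psi(y).$$
Set $\xi=1/(100D^2)$, $r=\sqrt{1-\xi^2}$ and $m=\frac12$.

To draw $Y=(y,\sigma)$, first choose $\sigma$ uniformly. If $\sigma=-1$, choose $y$ uniformly. If $\sigma=1$, choose $y$ with density $\frac12(1+\psi/\mathbb E\psi)$ relative to the uniform distribution. Note that $|\mathbb E\psi-1|\le\tau\le\frac12$.

*(H1).* The density of $Y$ is at least $\frac12$. The character $\sigma$ has mean zero. For $S\neq\emptyset$, both $\chi_S(y)$ and $\sigma\chi_S(y)$ have mean $\hat\psi(S)/(4\mathbb E\psi)$, which is at most $\tau$ in absolute value.

*(H2).* Since $\xi^2\ge2\gamma$, we have $(1+\gamma)^2r^2\le(1+\gamma)^2(1-2\gamma)<1$. A ball of radius below $1$ contains at most one of the two points $\pm\Psi(y)$.

*(H3).* Let $E=(I_D,\dots,I_D)/\sqrt N$. Then $\|E\|^2=D$, and $\langle\Psi(y),E\rangle=1$ for all $y$. For $g=(g',\sigma')$, put
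$$v_g=\sigma'\Big(\tfrac1{100}E-D^2\Psi(g')\Big).$$
Expanding the square gives $0<\|v_g\|\le D^2$. Since $\langle\Psi(g'y),\Psi(g')\rangle=h(y)/D^2$,
$$\langle\Phi(gY),v_g\rangle=\sigma\Big(\tfrac1{100}-h(y)\Big).$$

Let $B_g=B(\xi v_g/\|v_g\|,\,r)$. This ball contains the origin, because $\xi\le r$. It contains a unit vector $x$ exactly when $\langle x,v_g\rangle\ge\xi\|v_g\|$, and $\xi\|v_g\|\le\frac1{100}$. So it contains $\Phi(gY)$ in two disjoint cases:

- $\sigma=-1$ and $h(y)\ge\frac1{50}$;
- $\sigma=1$ and $h(y)=0$.

By Claims 4.3 and 4.4, and since $k\ge6$, these cases have total probability at least
$$\frac12\big(1-2^{k/2}q^N\big)+\frac{2^kq^N}{8}\ \ge\ \frac12+q^N\ \ge\ \frac12+D^{-5k}.\qquad∎$$

## 5 A Lower Bound for Every Ratio Below 2

The scheme above needs $\gamma$ to be small. A simpler scheme gives a polynomial gap above $s$ for every ratio below 2.

**Theorem 5.1.** For every $\eta\in(0,1)$ there are $C_\eta$ and $a_\eta=\Omega(\eta/\ln(2/\eta))$ for which the following holds. If $C_\eta s\le z\le n/4$ and $d\ge C_\eta\ln n$, then every private $(2-\eta,\Delta)$-approximation has
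$$\Delta\ge s\,(z/s)^{a_\eta}/C_\eta.$$

The construction plants an atom, cancels its low-degree Fourier coefficients, and damps the remaining ones with noise.

**Lemma 5.2.** Let $0<\omega<\frac14$, $0<u<1$ and $k\ge1$. Put $L=\lceil16/u^2\rceil$, $M=Lk$ and $\alpha=(eL)^{-k}/8$, and let $\Phi(y)=y/\sqrt M$ on $G=\{\pm1\}^M$. There is a random $Y\in G$ satisfying (H1) with $\tau=(eL)^{-k}e^{-2\omega k}$, such that:

(i) Every ball of radius at most $\sqrt{1-u}$ contains $\Phi(U)$ with probability at most $\alpha$.

(ii) For every $g$, $\ \Pr[\langle\Phi(gY),\Phi(g)\rangle\ge1-4\omega]\ge2\alpha$.

*Proof of Theorem 5.1.* Apply Lemma 5.2 with $\omega=\eta/16$ and $u=\eta/4$. Set
$$m=\alpha,\qquad r=\frac1{2(1-4\omega)},\qquad B_g=B(r\Phi(g),r).$$
The ball $B_g$ contains the origin. It contains a unit vector $x$ exactly when $\langle x,\Phi(g)\rangle\ge1-4\omega$, so (ii) gives (H3). Moreover,
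$$(2-\eta)r=\frac{1-\eta/2}{1-\eta/4}\le1-\frac\eta4\le\sqrt{1-u},$$
so (i) gives (H2).

Now use (3) with $A=\ln(eL)$ and $A'=A+2\omega$, and set
$$a_\eta=1-A/A'=\Omega(\eta/\ln(2/\eta)).$$
The dimension is $d_0=O_\eta(\ln X)$, while $X\alpha=\Omega_\eta(X^{a_\eta})$. For $X=z/s\ge C_\eta$, Lemma 3.1(a) therefore applies and gives $\Delta>sX\alpha/4$. ∎

*Proof of Lemma 5.2.* Let $a=(eL)^{-k}$. At most $(eM/k)^k=1/a$ sets $S\subseteq[M]$ have $|S|\le k$. Hence
$$\Pr[Y_0=y]=a\cdot\mathbb 1[y=\mathbf 1]+2^{-M}\Big(1-a\sum_{|S|\le k}\chi_S(y)\Big)$$
defines a probability distribution in which both terms are nonnegative. It satisfies $\mathbb E\chi_S(Y_0)=0$ for $1\le|S|\le k$, and $\mathbb E\chi_S(Y_0)=a$ for $|S|>k$.

Let $Z$ be independent of $Y_0$, with independent coordinates that equal $-1$ with probability $\omega$. Let $Y$ be uniform with probability $\frac12$, and equal to $Y_0Z$ otherwise. Its bias is at most $a(1-2\omega)^k\le\tau$, so (H1) holds.

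By Markov's inequality, $Z$ has at most $2\omega M$ negative entries with probability at least $\frac12$. Since $\Pr[Y_0=\mathbf 1]\ge a$, the same holds for $Y$ with probability at least $a/4=2\alpha$. This proves (ii).

For (i), suppose a unit vector $x$ lies in $B(\theta,\sqrt{1-u})$. Then $\theta\neq0$, and
$$2\langle x,\theta\rangle\ge u+\|\theta\|^2\ge2\sqrt u\,\|\theta\|.$$
By Hoeffding's inequality, $x=\Phi(U)$ satisfies this with probability at most $e^{-Mu/2}$. As $Lu/2\ge2\sqrt L\ge\ln(8eL)$, that probability is at most $\alpha$. ∎

### 5.1 Application: Small Clusters

If we drop the anchor, the same scheme handles every ratio.

**Theorem 5.3.** Let $c\ge1$ and $d\ge C\ln n$, and suppose that $(n/s)^{1/(43c^2)}\ge C\sqrt{\ln n}$. There is a cluster size
$$t\ge s\,(n/s)^{1/(43c^2)}/C$$
for which every private $(c,\Delta)$-approximation with $z=n-t$ has $\Delta>t/8$.

*Proof.* Apply Lemma 5.2 with $\omega=1/(16c^2)$ and $u=\frac12$, so that $L=64$. Set $m=\alpha$, $r=\sqrt{8\omega}$ and $B_g=B(\Phi(g),r)$. Then $(cr)^2=\frac12$, and (i) and (ii) give (H2) and (H3).

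In (3) we have $A=\ln(64e)$ and $A'=A+1/(8c^2)$, so $1-A/A'\ge1/(43c^2)$. Also $d_0=O(\ln n)$. The hypothesis thus lets us apply Lemma 3.1(b). It gives $\Delta>n\alpha/4$ for $t=\lceil7n\alpha/4\rceil$, and this $t$ lies between $n\alpha$ and $2n\alpha$. ∎

## 6 Local-DP Protocols for the MEB Problem with Outliers

In this section we show that the threshold 2 cannot be raised, and that the exponents above have the right form.

Rescale so that $r=1$, and let $\Lambda=d\ln(3nR)$. Fix a $\frac1n$-net $\mathcal N$ of $B(0,R)$ with $\ln|\mathcal N|\le\Lambda$. Projecting a center onto $B(0,R)$ moves it no farther from any input point, so we take all optimal centers to lie in $B(0,R)$.

**Theorem 6.1.** The following $\rho$-zCDP local protocols exist, where $0<\gamma\le1$ and $0<\eta\le10^{-9}$.

(a) For any $z$: a one-round $(1+\gamma,\Delta)$-approximation with $\Delta=O\big(n\,(s\sqrt\Lambda/n)^{\gamma/C}\big)$.

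(b) For $z\le n/4$ and $n\ge e^{C/\gamma}s\sqrt\Lambda$: a two-round $(2+\gamma,\Delta)$-approximation with $\Delta=O\big(s\sqrt{\Lambda\ln(2\Lambda)}\big)$.

(c) For $z\le n/4$ and $n\ge e^{C/\eta}s\sqrt\Lambda$: a four-round $(2-\eta,\Delta)$-approximation with $\Delta=O(s\Lambda\,n^{C\eta})$.

Taking $\eta=1/\sqrt{\ln n}$ in (c) gives the entry for ratio 2 in the table.

**Estimating Sums.** The protocols access the data only through the factorization mechanism [ENU20]. Suppose $J$ functions have the form $f_j(x)=\langle u_x,v_j\rangle$ in a Hilbert space, with $\|u_x\|\le1$ and $\|v_j\|\le\Gamma$. Each user projects $u_x$ onto the span of the $v_j$, adds Gaussian noise of variance $2/\rho$ per coordinate, and sends the result. This is $\rho$-zCDP [BS16].

The server obtains each $\sum_{x\in P}f_j(x)$ with Gaussian error of variance at most $2\Gamma^2s^2$. With probability $0.99$, all errors are
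$$O\big(\Gamma s\sqrt{\ln(2J)}\big).\tag{4}$$
We use three families of functions:

- Indicators of disjoint sets, with $\Gamma=1$.
- Indicators of $J$ arbitrary sets, with $\Gamma=\sqrt J$.
- The functions $x\mapsto p(e^{-\lambda\|x-\theta\|^2})$ for $\theta\in\mathcal N$, where $p$ is a polynomial and $\lambda>0$. Here $\Gamma=\|p\|_1$, the sum of the absolute coefficients, because each power of a Gaussian kernel is an inner product of unit vectors.

To restrict a sum to a public region, users outside the region take $u_x=0$.

**Claim 6.2.** For $0<\gamma\le1$ and $0<\zeta<\frac12$, there is a polynomial $p$ with $\|p\|_1\le\zeta^{-C_0/\gamma}$, where $C_0$ is an absolute constant, such that $F(\theta)=\sum_{x\in P}p(e^{-\|x-\theta\|^2})$ satisfies
$$|P\cap B(\theta,1+\tfrac\gamma4)|-\zeta n\ \le\ F(\theta)\ \le\ |P\cap B(\theta,1+\tfrac\gamma2)|+\zeta n.$$

*Proof.* Write $e^{-(1+\gamma/4)^2}$ and $e^{-(1+\gamma/2)^2}$ as $v_0\pm\xi$, where $\xi=\Omega(\gamma)$. Take the polynomial $p_0$ of Fact 2.2, and set $p(v)=\frac12(1+p_0(v-v_0))$.

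On $[-1,1]$, $p$ takes values in $[0,1]$. It is at least $1-\zeta$ from $v_0+\xi$ upward and at most $\zeta$ from $v_0-\xi$ downward, which gives both inequalities. Its Chebyshev coefficients are at most 2 in absolute value, and the $j$-th Chebyshev polynomial has coefficient norm at most $3^j$. Hence $\|p\|_1=e^{O(\deg p)}$. ∎

> **Algorithm 1: Shortlist**$(\gamma)$
> 1. Obtain estimates $\tilde F(\theta)$ for all $\theta\in\mathcal N$, with $F$ from Claim 6.2 and $\zeta=0.01$.
> 2. Set $\mathcal C\gets\{\theta:\tilde F(\theta)\ge0.6n\}$ and $J\gets\lfloor\log_2|\mathcal N|\rfloor+1$.
> 3. For $j=1,\dots,J$: choose $\theta_j\in\mathcal N$ maximizing $|\mathcal C\cap B(\theta_j,1+\frac34\gamma)|$, and remove that ball from $\mathcal C$.
> 4. Return $\theta_1,\dots,\theta_J$.

> **Algorithm 2: DenseBall**$(Q,r',c)$, where $Q$ is the part of $P$ in a public region, $r'\ge1/n$ and $c\ge600$
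> 1. Set $b\gets cr'/10$, $\ \ell\gets\lceil4\cdot10^5\ln n/c^2\rceil$ and $p(v)\gets\Pr[\mathrm{Bin}(\ell,v)\ge\ell/2]$.
> 2. Obtain estimates $\tilde F(\theta)$ of $\sum_{x\in Q}p\big(e^{-\|x-\theta\|^2/(1000r'^2)}\big)$ for all $\theta\in\mathcal N$.
> 3. Let $\theta^*$ maximize $\tilde F$, and set $\mathcal C\gets\{\theta^*\}\cup\{\theta:\tilde F(\theta)\ge0.9\tilde F(\theta^*)\}$.
> 4. If two members of $\mathcal C$ are at a distance in $(2b,8b]$, return either one.
> 5. Let $\mathcal S\ni\theta^*$ be a maximal subset of $\mathcal C$ with pairwise distances above $2b$, and hence above $8b$.
> 6. Estimate $|Q\cap B(\theta,4b)|$ for these disjoint balls, $\theta\in\mathcal S$. Return the center with the largest estimate.

> **Algorithm 3: BelowTwo**$(\eta)$
> 1. Set $\theta_1,\dots,\theta_J\gets$ Shortlist$(\eta)$.
> 2. For all $j$ in parallel, let $Q_j=\{x\in P:2-5\eta<\|x-\theta_j\|\le2+\eta\}$ and set $v_j\gets$ DenseBall$\big(Q_j,5\sqrt\eta,\frac1{20\sqrt\eta}\big)$.
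> 3. Obtain $\theta'_j$ by moving $\theta_j$ a distance $4\eta$ in the direction of $v_j$. If $v_j=\theta_j$, do not move.
> 4. Estimate $|P\cap B(\theta_j',2-\eta)|$ for all $j$. Return the center with the largest estimate.

### 6.1 Privacy Analysis

Algorithm 1 uses the factorization mechanism once. Algorithm 2 uses it at most twice, with half of its budget each time. Algorithm 3 gives budget $\rho/3$ to each of Steps 1 and 4, and $\rho/(3J)$ to each call in Step 2. By composition, each algorithm stays within its budget.

### 6.2 Utility Analysis

**Lemma 6.3.** Let the input be feasible, with $z\le n/4$ and $n\ge e^{C/\gamma}s\sqrt\Lambda$. With probability $0.99$, Algorithm 1 returns some $\theta_j$ with $\|\theta_j-\theta_{opt}\|\le1+\gamma$.

*Proof.* The bound on $n$ gives $1/n\le\gamma/4$. By (4), it also makes all errors at most $0.01n$ with probability $0.99$. By Claim 6.2, the net point $\bar\theta$ nearest to $\theta_{opt}$ then belongs to $\mathcal C$, and every member of $\mathcal C$ is within $1+\gamma/2$ of more than half of $P$.

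By averaging, at each iteration some input point is within $1+\gamma/2$ of at least half of the remaining members. Its nearest net point is within $1+\frac34\gamma$ of them. So each iteration at least halves $\mathcal C$, and $\bar\theta$ is removed at some iteration $j$. For that $j$, $\|\theta_j-\theta_{opt}\|\le1+\frac34\gamma+\frac1n\le1+\gamma$. ∎

**Lemma 6.4.** Let $t$ be the largest number of points of $Q$ in a ball of radius $r'$. If $t\ge Cs\sqrt\Lambda\,n^{C/c^2}$, then with probability $0.98$ Algorithm 2 returns $\theta$ with
$$|Q\cap B(\theta,cr')|\ge t-O(s\sqrt\Lambda).$$
Consequently, for every $t$, the shortfall is $O(s\sqrt\Lambda\,n^{C/c^2})$ with probability $0.98$.

*Proof.* Each point contributes a value in $[0,1]$ to the sum in Step 2.

- A point within $2r'$ of $\theta$ has $v\ge0.996$, so by Markov's inequality it contributes at least $0.99$.
- A point beyond distance $b$ has $v\le e^{-c^2/10^5}$, so it contributes at most $2^\ell v^{\ell/2}\le e^{-\ell c^2/(4\cdot10^5)}\le1/n$.

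Also $\|p\|_1\le3^\ell\le3n^{O(1/c^2)}$. By (4) and the bound on $t$, with probability $0.99$ all $\theta\in\mathcal N$ satisfy
$$0.99\,|Q\cap B(\theta,2r')|-0.01t\ \le\ \tilde F(\theta)\ \le\ |Q\cap B(\theta,b)|+0.02t.$$

Let $\bar\theta$ be the net point nearest to the center of a best ball. Then $B(\bar\theta,2r')$ contains at least $t$ points, so $\tilde F(\theta^*)\ge\tilde F(\bar\theta)\ge0.98t$. Hence every $\theta\in\mathcal C$ has $|Q\cap B(\theta,b)|\ge0.86t$. If Step 4 returns a center, its ball of radius $10b=cr'$ contains two disjoint such balls, and so more than $t$ points.

Otherwise, some ball in Step 6 contains at least $t$ points:

- If $\tilde F(\theta^*)\ge1.02t$, the ball around $\theta^*$ does.
- If not, then $\bar\theta\in\mathcal C$. So $\bar\theta$ is within $2b$ of some $\theta\in\mathcal S$, and $B(\bar\theta,2r')\subset B(\theta,4b)$.

By (4) with $\Gamma=1$, Step 6 loses $O(s\sqrt\Lambda)$ points with probability $0.99$. For smaller $t$, the shortfall is trivially at most $t$. ∎

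*Proof of Theorem 6.1.* (a) Set $\zeta=(s\sqrt\Lambda/n)^{\gamma/(C_0+1)}$. We may assume $\zeta\le\frac14$, since otherwise the bound is trivial. This implies $n\ge4^{1/\gamma}\ge4/\gamma$.

Estimate the function $F$ of Claim 6.2 on $\mathcal N$, and return the maximizer. The errors are $O(\zeta^{-C_0/\gamma}s\sqrt\Lambda)=O(\zeta n)$. The net point nearest to $\theta_{opt}$ has $F\ge n-z-\zeta n$. So the returned center has at least $n-z-O(\zeta n)$ points within distance $1+\gamma$.

(b) Run Algorithm 1 with half of the budget. By Lemma 6.3, one of the $J=O(\Lambda)$ balls $B(\theta_j,2+\gamma)$ contains $B(\theta_{opt},1)$. Use the other half of the budget to estimate their counts, and return the best. The loss follows from (4) with $\Gamma=\sqrt J$.

(c) Run Algorithm 3. Take the index $j$ given by Lemma 6.3, and translate so that $\theta_j=0$. Let $P^*=P\cap B(\theta_{opt},1)$. Each point of $P^*$ either lies in $Q_j$ or has norm at most $2-5\eta$. Points of the second kind lie in $B(\theta'_j,2-\eta)$, whatever $v_j$ is.

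For $x\in P^*\cap Q_j$, the parallelogram law gives
$$\|x-2\theta_{opt}\|^2=2\|\theta_{opt}\|^2+2\|x-\theta_{opt}\|^2-\|x\|^2\le2(1+\eta)^2+2-(2-5\eta)^2\le25\eta.$$
So $P^*\cap Q_j$ lies in a ball of radius $5\sqrt\eta$. Lemma 6.4, with budget $\rho/(3J)$, yields
$$|Q_j\cap B(v_j,\tfrac14)|\ge|P^*\cap Q_j|-O(s\Lambda\,n^{C\eta}).$$

Every $x\in Q_j\cap B(v_j,\frac14)$ satisfies $\langle x,v_j/\|v_j\|\rangle\ge\|x\|-\frac12\ge1.4$. Therefore
$$\|x-\theta'_j\|^2\le(2+\eta)^2-11.2\eta+16\eta^2\le(2-\eta)^2.$$
Altogether, $B(\theta'_j,2-\eta)$ contains at least $|P^*|-O(s\Lambda\,n^{C\eta})$ points. Step 4 loses $O(s\Lambda)$ more. The total failure probability is at most $0.04$. ∎

**Corollary 6.5.** Let $\rho$ be constant, $C\ln n\le d\le\mathrm{polylog}(n)$ and $R/r\le\mathrm{poly}(n)$. For every constant ratio $c\ge600$, the optimal loss in the worst case over $z$ is $n^{1/2+\Theta(1/c^2)}$.

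*Proof.* The lower bound is Theorem 5.3. The upper bound is Lemma 6.4 with $Q=P$. ∎

## 7 Discussion and Open Problems

The $\sqrt n$-bound of [MS22] depends on the near absence of outliers. For constant $\rho$ and large enough logarithmic dimension, $n^{0.51}$ outliers already force a loss polynomially above $\sqrt n$ at every constant ratio below 2.

Two gaps remain in the exponents. Near ratio 1, with a constant fraction of outliers, we place the exponent between $1-O(\gamma^{1/4}\log(1/\gamma))$ and $1-\Omega(\gamma)$, and we do not determine the power of $\gamma$. The upper bound uses a single round, so interaction may improve it. Near ratio 2, the two bounds on the excess over $\frac12$ differ by a factor of $\log(1/\eta)$.

Our protocols also enumerate a net, so their time and communication are exponential in $d$. It would be useful to achieve the loss of Theorem 6.1(c) with an algorithm as fast as that of [MS22].
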